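\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\msg}{\mathsf{C}}
\newcommand{\tO}{\tilde O}
\newcommand{\prf}{\noindent{\bf Proof}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Unimodular Trees Characterize When Separation Is Nearly Optimal in the Gaussian Many-Help-One Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $N$ terminals observes a memoryless scalar source. The sources are jointly Gaussian with a nonsingular covariance matrix, and a decoder reconstructs one of them under a quadratic criterion. Tavildar, Viswanath and Wagner proved that Gaussian quantization followed by binning is optimal when the sources embed in a Gauss-Markov tree, and conjectured that this condition, or a similar one, is also necessary. We find the necessary and sufficient condition for optimality to within a bounded gap. Define the {\em loss} of the scheme as the extra rate per encoder that it needs, in the worst case over the operating point and over the source to be reconstructed. Up to additive and multiplicative constants depending only on $N$, the loss equals a logarithmic distance from the covariance matrix to the class of {\em unimodular trees}. These are trees in which the innovations of siblings may obey linear constraints, provided the constraints form a regular matroid. In the same sense, the loss equals an explicit function of the principal minors of the covariance matrix.
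\end{abstract}

\section{Introduction}

This paper asks for which Gaussian sources the standard architecture for distributed compression performs well. The setting is the many-help-one problem:
\begin{itemize}
\item {\em Sources}: The vector $x=(x_1,\ldots,x_N)$, $N\ge2$, is zero-mean Gaussian with a positive definite covariance matrix $K$. It is drawn independently at each of $n$ times.
\item {\em Encoders}: Encoder $i$ sees only the samples of $x_i$ and sends a message of rate $R_i$. Rates are in nats.
\item {\em Decoder}: The decoder must reproduce one source $x_k$, the {\em target}, with mean square error at most $d$.
\item {\em Separation architecture}: Each encoder applies a Gaussian vector quantizer and then Slepian-Wolf binning. Time sharing is allowed.
\item {\em Problem statement}: Determine the matrices $K$ for which this architecture is close to the best possible one.
\end{itemize}

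Tavildar, Viswanath and Wagner \cite{TVW} showed that separation attains the whole rate-distortion region, for any target, if the sources embed in a Gauss-Markov tree. They also gave three sources for which a scalar lattice code beats separation by an arbitrarily large amount. Every non-embeddable triple shares a sign pattern with that example after relabeling. On this evidence they conjectured that embeddability, or a condition resembling it, is necessary as well as sufficient.

We establish such a condition for every $N$, with optimality understood to within a bounded gap. Let $g(K)$ be the extra rate per encoder that separation needs in order to match every other code, for every target. Theorem~\ref{thm:main} states that
\[
1+g(K),\qquad 1+\delta(K),\qquad 1+\omega(K)
\]
agree to within factors depending only on $N$. Here $\delta(K)$ measures how far $K$ is from a unimodular tree, and $\omega(K)$ is an explicit expression in conditional mutual informations. Thus a tree structure is indeed forced, but the branchings of the tree may carry linear constraints of the kind given by Kirchhoff's laws. The theorem does not say when $g(K)$ is exactly zero, and it does not classify the sources that are good for one particular target. The constants in our lower bounds on $g(K)$ are not explicit.

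Section~\ref{sec:tree} introduces unimodular trees and determines their rate-distortion regions to within an explicit gap. Section~\ref{sec:mho} states the main result for general $K$. Section~\ref{sec:converse} presents its converse half, which rests on two coding schemes and a structure theorem. Most proofs are in the appendices.

\section{The Unimodular Tree Structure Problem}\label{sec:tree}

We begin with the class of sources that turns out to be the answer. In this section
\begin{itemize}
\item we define the class (Section~\ref{sec:def}) and the coding problem (Section~\ref{sec:problem});
\item we evaluate a layered form of separation (Section~\ref{sec:ach});
\item we give an outer bound (Section~\ref{sec:outer}) and compare the two (Section~\ref{sec:treemain}).
\end{itemize}

\subsection{Unimodular Gauss-Markov Trees}\label{sec:def}

A matrix is {\em totally unimodular} if all of its square submatrices have determinant $0$ or $\pm1$. For $\Delta\ge0$, call a subspace $L\subset\real^W$ {\em $\Delta$-regular} if it is the row space of $A\,\mathrm{diag}(\gamma)$, where $A$ is totally unimodular and $1\le\gamma_w\le e^{\Delta}$ for all $w$. The whole space is $0$-regular. So are the space of branch currents and the space of branch voltages of an electrical network.

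A {\em $\Delta$-unimodular tree} is a rooted tree of depth at most $2N$, with leaves $1,\ldots,N$, carrying the following data. We write $\ch(v)$ for the set of children of $v$.
\begin{itemize}
\item Each node $v$ has a scale $\sigma_v$, which is zero at the leaves and positive elsewhere. The children of $v$ all have the same scale, and it is at most $\sigma_v$.
\item Each internal node $v$ has a $\Delta$-regular subspace $L_v\subset\real^{\ch(v)}$ that contains the all-ones vector $\one$.
\end{itemize}
The root has the value zero, and the other nodes receive values through
\begin{equation}\label{eq:tree}
(x_w)_{w\in\ch(v)}=x_v\one+\sigma_vz_v .
\end{equation}
The $z_v$ are independent zero-mean Gaussian vectors, and the covariance of $z_v$ is the orthogonal projection $\Pi_{L_v}$ onto $L_v$. The values at the leaves, each multiplied by an arbitrary nonzero constant, form a {\em $\Delta$-unimodular tree source}. These constants do not affect the coding problem, and in this section we take them to be one.

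If every $L_v$ is the whole space, then (\ref{eq:tree}) is an ordinary Gauss-Markov tree. In all cases, a leaf $i$ below a node $w$ satisfies
\begin{equation}\label{eq:close}
\Var(x_i-x_w)\le2N\sigma_w^2 .
\end{equation}

\subsection{Problem Statement}\label{sec:problem}

For any $K$ and any target $k$, let $\RD_k^*(K)$ be the closure of the set of pairs $(R,d)$ attained by block codes, where $R=(R_1,\ldots,R_N)$. We write $R(J)=\sum_{i\in J}R_i$. The closest earlier results are the following.
\begin{itemize}
\item The region is known exactly for the CEO problem \cite{Oohama05,PTR} and for Gauss-Markov trees \cite{TVW}; see also \cite{Oohama09}.
\item Krithivasan and Pradhan \cite{KP}, building on K\"orner and Marton \cite{KM}, gave lattice codes for reproducing a linear function. Wagner \cite{Wagner} showed that lattice codes come within a constant gap of optimality for the difference of two sources.
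\item Maddah-Ali and Tse \cite{MT09,MT10} obtained bounded-gap approximations for problems with two or three encoders by viewing a Gaussian source as a stack of layers. We use the same point of view below.
\end{itemize}

\subsection{Analog-Digital Separation Strategy}\label{sec:ach}

A {\em Gaussian test channel} is a vector $u$ with $u_i=\sqrt{q_i}\,x_i+\zeta_i$, where $q_i\ge0$ and the $\zeta_i$ are standard Gaussian, independent of each other and of $x$. Consider the pairs $(R,d)$ for which some such $u$ satisfies
\begin{equation}\label{eq:BT}
d\ge\Var(x_k|u),\qquad R(J)\ge I(x_J;u_J|u_{J^c})\quad\mbox{for all }J .
\end{equation}
Their closed convex hull $\RD^{\rm sep}_k(K)$ is the region of the separation architecture \cite{Berger,TVW}. The {\em loss of separation} is
\[
g(K)=\inf\bigl\{g\ge0:\ (R+g\one,d)\in\RD^{\rm sep}_k(K)\mbox{ for all $k$ and all }(R,d)\in\RD^*_k(K)\bigr\}.
\]

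Now fix a $\Delta$-unimodular tree, a target $k$, a distortion $d>0$ and weights $\lambda_1,\ldots,\lambda_N\ge0$. We need some definitions.
\begin{itemize}
\item Let $v_0,\ldots,v_m$ be the path from the root to $k$, and put $\sigma_t=\sigma_{v_t}$. For $t<m$, the {\em thickness} of layer $t$ is
\[
\ell_t=\log^+\frac{\sigma_t}{\max(\sigma_{t+1},\sqrt d)} .
\]
\item The weight $\lambda_w$ of a node $w$ is the least weight of a leaf in its subtree.
\item A set $P\subset\ch(v_t)$ is {\em spanning} if, on $L_{v_t}$, the coordinate $v_{t+1}$ is a linear function of the coordinates in $P$. The {\em price} $p_t$ of layer $t$ is the least total weight of a spanning set. Since $\{v_{t+1}\}$ is spanning, $p_t\le\lambda_k$.
\end{itemize}
Put
\[
\Phi(\lambda,d)=\sum_{t<m}p_t\ell_t,\qquad\beta=\Delta+\log(5N).
\]
Serving each layer with its cheapest spanning set gives the following.

\begin{lemma}\label{lem:ach}
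Some $(R,d)\in\RD^{\rm sep}_k$ satisfies $\lambda\cdot R\le\Phi(\lambda,d)+(2N+1)\beta\lambda_k$.
\end{lemma}
\prf See Appendix~\ref{app:tree}.\eop

\subsection{An Outer Bound}\label{sec:outer}

No code does much better. The proof divides each rate among the layers, bounds the share of each layer across cuts, and combines the cuts by the max-flow min-cut theorem for regular matroids.

\begin{lemma}\label{lem:outer}
Every $(R,d)\in\RD^*_k$ satisfies $\lambda\cdot R\ge\Phi(\lambda,d)-2N\beta\lambda_k$.
\end{lemma}
\prf See Appendix~\ref{app:tree}.\eop

\subsection{Main Result}\label{sec:treemain}

Let ${\bf e}_k$ denote the $k$th unit vector.

\begin{theorem}\label{thm:tree}
For a $\Delta$-unimodular tree source and any target $k$, if $(R,d)\in\RD^*_k$ then
\[
\bigl(R+5N(\Delta+\log5N)\,{\bf e}_k,\ d\bigr)\in\RD_k^{\rm sep}.
\]
\end{theorem}
\prf For fixed $d$, the rate vectors in $\RD^{\rm sep}_k$ form a closed convex set that is preserved by increasing any rate. A point outside it is strictly separated from it by some $\lambda\ge0$. Lemmas~\ref{lem:ach} and~\ref{lem:outer} rule this out, because $4N+1\le5N$.\eop

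\section{Tree Structure and the Many-Help-One Problem}\label{sec:mho}

We return to an arbitrary positive definite $K$.

\subsection{Main Result}

Let $\delta(K)$ be the infimum of those $\Delta$ for which some $\Delta$-unimodular tree source has a covariance matrix $K'$ with
\begin{equation}\label{eq:sandwich}
K'\preceq K\preceq e^{2\Delta}K' .
\end{equation}
It is finite, since $K'$ can be a multiple of the identity.

We also define a quantity that involves no trees. For disjoint sets $S$ and $C$ with $|C|\ge3$, put $I_i=I(x_i;x_{C\setminus\{i\}}|x_S)$ and
\[
\omega_1(S,C)=\min\Bigl\{\min_{i\ne j\in C}I\bigl(x_i;x_j|x_{S\cup C\setminus\{i,j\}}\bigr),\ \ \max_{i\in C}I_i-\min_{i\in C}I_i\Bigr\}.
\]
This is large when the members of $C$ satisfy an accurate linear relation that needs all of them, and yet some member is much less predictable than another. For disjoint $S$ and $Q$ with $|Q|=4$, put
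\[
\omega_2(S,Q)=\min_{a,b,c}I(x_a;x_b,x_c|x_S)-\max_{a,b}I(x_a;x_b|x_S),
\]
where $a,b,c$ are distinct members of $Q$. This is large when any two of four sources predict the others much better than any single one does. Let $\omega(K)$ be the largest of zero and all the numbers $\omega_1(S,C)$ and $\omega_2(S,Q)$.

\begin{theorem}\label{thm:main}
For each $N$ there is a constant $c_N$ such that every positive definite $N\times N$ matrix $K$ satisfies
\[
g(K)\le6N\bigl(\delta(K)+\log5N\bigr),\qquad
\delta(K)\le c_N\bigl(1+\omega(K)\bigr),\qquad
\omega(K)\le c_N\bigl(1+g(K)\bigr).
\]
In particular, on any family of such matrices with $N$ fixed, the loss of separation is bounded if and only if $\delta$ is bounded, and if and only if $\omega$ is bounded.
\end{theorem}

The first inequality uses the following stability property.

\begin{lemma}\label{lem:stable}
Suppose (\ref{eq:sandwich}) holds. Then $\RD^*_k(K)\subset\RD^*_k(K')$, and $(R,d)\in\RD^{\rm sep}_k(K')$ implies $(R+\Delta{\bf e}_k,d)\in\RD^{\rm sep}_k(K)$.
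\end{lemma}
\prf Write $x=x'+x''$, where the terms are independent and $x'$ has covariance $K'$. A code for $x$ becomes a code for $x'$, with no larger distortion, once we fix a suitable realization of the block of $x''$. This proves the first statement.

For fixed $q_1,\ldots,q_N$, the right sides in (\ref{eq:BT}) increase with the covariance matrix, because Schur complements do. Since $e^{-2\Delta}K\preceq K'$, a pair $(R,d)$ that satisfies (\ref{eq:BT}) for $K'$ gives a pair $(R,e^{2\Delta}d)$ that satisfies it for $K$. Now raise $q_k$ until the distortion is at most $d$. The right sides with $k\in J$ grow by at most $\Delta$, and the others do not grow. Finally take closed convex hulls.\eop

\noindent{\bf Proof of Theorem~\ref{thm:main}}\ \ If $K'$ is a $\Delta$-unimodular tree covariance satisfying (\ref{eq:sandwich}), then Theorem~\ref{thm:tree} and Lemma~\ref{lem:stable} give $g(K)\le\Delta+5N(\Delta+\log5N)$. The other two inequalities are Propositions~\ref{prop:structure} and~\ref{prop:schemes} below.\eop

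One consequence concerns exact optimality. If separation attains the entire region for every target, then $\delta(K)\le c_N(1+c_N)$. By \cite{TVW}, this applies to all nonsingular sources that embed in an ordinary Gauss-Markov tree.

\subsection{Verifying the Tree Structure Condition}

Each term of $\omega(K)$ is computed from principal minors of $K$, so no search over trees is needed. As an example, take the sources of \cite{TVW}: $x_1$ and $x_2$ have variance $\sigma^2\ge1$, their difference has variance one, and $x_3=x_1-x_2$. Add independent noise of variance $\epsilon^2\le1$ to $x_3$. Then
\[
\omega=\min\{\log\sigma,\ \log(1/\epsilon)\}+O(1),
\]
which gives the order of the loss.

For noisy linear observations the condition reduces to a classical one.

\begin{cor}\label{cor:linear}
Let $G$ be a fixed real matrix with $N$ nonzero columns, and let $K_\epsilon=G^{\sf T}G+\epsilon^2I$. If the matroid of the columns of $G$ is regular, then $g(K_\epsilon)$ is bounded for $0<\epsilon\le1$. Otherwise $g(K_\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.
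\end{cor}
\prf A real representation of a regular matroid becomes totally unimodular after row operations and column scaling \cite[Section~6.6]{Oxley}. Hence in the regular case we can rescale the sources so that the row space $L$ of $G$ is $\Delta$-regular, for a fixed $\Delta$, and contains $\one$. Then $K_\epsilon$ is within a bounded factor of $\Pi_L+\epsilon^2I$, which is the covariance of a tree of depth two.

In the other case, Tutte's theorems (recalled in Appendix~\ref{app:structure}) give a minor $U_{2,4}$, obtained by contracting an independent set $S$ and restricting to four elements $Q$. Then $\omega_2(S,Q)=\log(1/\epsilon)+O(1)$. Comparison with $\epsilon^2I$ gives $\delta(K_\epsilon)\le\log(1/\epsilon)+O(1)$.\eop

For instance, let $a$ and $b$ be independent, and let four encoders see $a$, $b$, $a+b$ and $a-b$ in weak noise. Any three of these sources have bounded loss, but the four together do not.

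\section{A Converse}\label{sec:converse}

The necessity of the tree condition is proved in two steps.
\begin{itemize}
\item Each of the two configurations measured by $\omega$ admits a code that beats separation.
\item A source that contains neither configuration is close to a unimodular tree.
\end{itemize}

\subsection{Suboptimality of Separation}

\begin{prop}\label{prop:schemes}
There is a constant $c_N$ such that $\omega(K)\le c_N(1+g(K))$ for all positive definite $K$.
\end{prop}
\prf See Appendices~\ref{app:prelim} and~\ref{app:schemes}.\eop

When $\omega_1$ is large, a smallest offending group consists of helpers with a large common component that cancels in the target. Separation has to convey this component. The modulo scheme of \cite{TVW} avoids doing so.

When $\omega_2$ is large there may be no such cancellation, and the gain has a different origin. Three helpers lie near a plane that contains the target. Each helper adds an independent noise with random digits in a large base. The digits are scaled so that raising the same digit at all three helpers is indistinguishable from a shift of the sources that leaves the target fixed. The decoder never resolves these shifts, and the encoders do not pay for them.

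Self-similar distributions play a similar role on interference channels \cite{WSV}. The idea of tolerating a small ambiguity and removing it with an extra message goes back to Ahlswede and Han \cite{AH}; see \cite{TW} for a recent use in the binary modulo-sum problem. What we need here is a gain that is uniform over all configurations of the four sources, including those with rational coefficients.

\subsection{On the Necessity of the Tree Condition}

\begin{prop}\label{prop:structure}
There is a constant $c_N$ such that $\delta(K)\le c_N(1+\omega(K))$ for all positive definite $K$.
\end{prop}
\prf See Appendices~\ref{app:prelim} and~\ref{app:structure}.\eop

At the coarsest scale, the approximate linear relations among the sources form a matroid. A bound on $\omega_2$ excludes the minor $U_{2,4}$, so the matroid is regular by Tutte's theorems. The two bounds together force the relations in a connected component to hold to a common accuracy. They also force nearly parallel sources to decouple from the rest, which allows us to recurse inside each cluster of such sources. The common accuracy is reminiscent of the rigidity of binary matroids in the theory of valuated matroids \cite{DW}, although we do not use that theory.

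\appendix

\section{Proofs of Lemmas~\ref{lem:ach} and~\ref{lem:outer}}\label{app:tree}

\subsection{A Preliminary Lemma}

The following is a form of Minty's theorem \cite{Minty}.

\begin{lemma}\label{lem:minty}
Let $L=L_{v_t}$ and $w_0=v_{t+1}$.
\begin{itemize}
\item[(a)] There is a spanning set $P$ of weight $p_t$ such that $\xi_{w_0}=\sum_{w\in P}\alpha_w\xi_w$ for all $\xi\in L$, with $|\alpha_w|\le e^\Delta$.
\item[(b)] There are finitely many vectors $\xi^j\in L$ and numbers $y_j\ge0$ with the following properties. Each $\xi^j_{w_0}$ is nonzero, the nonzero entries of $\xi^j$ agree in magnitude within a factor $e^\Delta$, and
\[
\sum_jy_j\ge p_t,\qquad\sum_{j:\,\xi^j_w\ne0}y_j\le\lambda_w\quad\mbox{for all }w .
\]
\end{itemize}
\end{lemma}
\prf By rescaling coordinates, we may assume that $L$ is the row space of a totally unimodular $A$. By Cramer's rule, a column of $A$ in the span of some independent columns is a combination of them with coefficients $0,\pm1$. This gives (a). It also shows that the linear program
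\[
\min\Bigl\{\sum_w\lambda_w|\alpha_w|:\ A\alpha=A{\bf e}_{w_0}\Bigr\}
\]
has value $p_t$, since it has an optimal solution supported on independent columns. The dual program is $\max\{\xi_{w_0}:\xi\in L,\ |\xi_w|\le\lambda_w\}$. Any $\xi\in L$ is a nonnegative combination of vectors of $L$ with minimal support whose nonzero entries have the same signs as those of $\xi$. By total unimodularity these vectors can be taken to have entries $0,\pm1$ \cite{Minty}. Decompose an optimal $\xi$ in this way and keep the terms that do not vanish at $w_0$.\eop

\subsection{Proof of Lemma~\ref{lem:ach}}

The encoders send a sequence of descriptions, each consisting of the encoder's source plus fresh Gaussian noise. We charge each description its mutual information with that source, conditioned on all earlier descriptions. The descriptions from one encoder are equivalent to a single test channel. The total charges satisfy (\ref{eq:BT}), by the chain rule and because conditioning on more descriptions can only lower a charge.

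Put $r_t=\max(\sigma_{t+1},\sqrt d)$ and $\Gamma=2Ne^\Delta$. We run stages $t=0,1,\ldots$ for as long as $\sigma_t>\sqrt d$. Before stage $t$, the decoder will know $x_{v_t}$ with root mean square (rms) error at most $\Gamma\sigma_t$. This is trivial for $t=0$.

In stage $t$, take $P$ from Lemma~\ref{lem:minty}(a). For each $w\in P$, a leaf of least weight in the subtree of $w$ sends its source plus noise of variance $r_t^2$. By (\ref{eq:close}), the decoder already knows that source with rms error at most $(\Gamma+\sqrt{2N})\sigma_t$. The charge is therefore at most
\[
\ell_t+\log(\Gamma+\sqrt{2N}+1)\le\ell_t+\beta .
\]
The descriptions equal the $x_w$, $w\in P$, up to independent errors of variance at most $3Nr_t^2$. The vector of the children's values lies in $L_{v_t}$. Hence the decoder learns $x_{v_{t+1}}$ with rms error at most $\sqrt3Ne^\Delta r_t\le\Gamma r_t$, as required.

When the stages stop, $x_k$ is known with rms error at most $(\Gamma+\sqrt{2N})\sqrt d$. Encoder $k$ then sends $x_k$ plus noise of variance $d$, at a charge of at most $\beta$. The weighted total is at most $\sum_tp_t(\ell_t+\beta)+\beta\lambda_k$. Now use $p_t\le\lambda_k$ and $m\le2N$.\eop

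\subsection{Proof of Lemma~\ref{lem:outer}}

Consider a code of length $n$ with messages $\msg=(\msg_1,\ldots,\msg_N)$ and distortion at most $d$. Let $G_t$ be the collection of the length-$n$ blocks at all children of $v_0,\ldots,v_{t-1}$. Put
\[
r_{i,t}=\frac1nI(G_{t+1};\msg_i|\msg_1,\ldots,\msg_{i-1},G_t).
\]
Then $r_{i,t}\ge0$ and $\sum_tr_{i,t}\le R_i$.

Fix $t$ and one of the vectors $\xi=\xi^j$ of Lemma~\ref{lem:minty}(b). Let $F\subset\ch(v_t)$ be its support, and let $J$ be the set of leaves in the subtrees of $F$. Given $G_{t+1}$, the messages $\msg_J$ and $\msg_{J^c}$ are independent. So for $i\in J$,
\[
nr_{i,t}\ge I\bigl(G_{t+1};\msg_i\,|\,\msg_{J\cap\{1,\ldots,i-1\}},\msg_{J^c},G_t\bigr).
\]
Indeed, the extra conditioning can only lower the entropy of $\msg_i$ given $G_t$, and it leaves the entropy given $G_{t+1}$ unchanged. Writing $y$ for the block at $v_{t+1}$ and summing,
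\[
n\sum_{i\in J}r_{i,t}\ge I(y;\msg_J|\msg_{J^c},G_t)\ge h\bigl(y\,|\,x^n_{\ch(v_t)\setminus F},G_t\bigr)-h(y|\msg).
\]
The last step holds because $\msg_{J^c}$ is a function of $G_t$, of $x^n_{\ch(v_t)\setminus F}$, and of innovations independent of $G_{t+1}$.

The component of $z_{v_t}$ along $\xi$ is independent of its coordinates outside $F$. The conditional variance in the first entropy is therefore at least $\sigma_t^2\xi_{w_0}^2/|\xi|^2\ge\sigma_t^2e^{-2\Delta}/N$ per sample. By (\ref{eq:close}), the decoder's output estimates $y$ with rms error at most $3\sqrt N\max(\sigma_{t+1},\sqrt d)$. Hence
\[
\sum_{i\in J}r_{i,t}\ge(\ell_t-\beta)^+ .
\]
Multiply by $y_j$ and sum over $j$. Lemma~\ref{lem:minty}(b) gives $\sum_i\lambda_ir_{i,t}\ge p_t(\ell_t-\beta)$. Summing over $t$ proves the bound. It extends to the closure because $\Phi$ is continuous in $d>0$.\eop

\section{Preliminaries for Propositions~\ref{prop:schemes} and~\ref{prop:structure}}\label{app:prelim}

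\subsection{Orders of Magnitude}

Each proposition says that a ratio is bounded. If it is not, there is a sequence of $N\times N$ matrices along which it tends to infinity. Let $T\ge1$ be the sequence of denominators: $T=1+g(K)$ for Proposition~\ref{prop:schemes} and $T=1+\omega(K)$ for Proposition~\ref{prop:structure}. We will obtain a contradiction by showing that the numerator is $O(T)$.

Fix a nonprincipal ultrafilter on the index set of the sequence. From now on all quantities are sequences, with the index suppressed, and every statement is understood to hold on a set of indices in the ultrafilter. Any choice among finitely many alternatives can thus be taken to be constant. We write
\begin{itemize}
\item $a\lesssim b$ if $|a|\le e^{cT}|b|$ for some constant $c$;
\item $a\asymp b$, and call $a$ and $b$ {\em comparable}, if $a\lesssim b$ and $b\lesssim a$;
\item $a\ll b$ if $b\lesssim a$ fails, which means that $T^{-1}\log|b/a|\to\infty$;
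\item $\tO(b)$ for a number or vector of magnitude $\lesssim b$.
\end{itemize}
For quadratic forms, the constant $c$ must not depend on the argument of the form.

We regard the $x_i$ as vectors in a Euclidean space whose inner product is the covariance. Put
\[
\sd(i|S)=\Var(x_i|x_S)^{1/2},\qquad\vol(S)=(\det K_S)^{1/2},\qquad\theta^S_{ij}=\frac{\sd(i|S+j)}{\sd(i|S)},
\]
where $S+j$ and $S-j$ denote adding and removing an element. Then $\vol(S+i)=\vol(S)\,\sd(i|S)$. The number $\theta^S_{ij}$ is the sine of the angle between $x_i$ and $x_j$ after the span of $x_S$ is projected out. It is therefore symmetric in $i,j$ and obeys the triangle inequality. We refer to it simply as an angle.

\subsection{Tight Groups}

A set $C$ disjoint from $S$, with $|C|\ge2$, is {\em tight over $S$} if
\begin{equation}\label{eq:tight}
\sd(i|S\cup C-i)\ll\sd(i|S\cup C-i-j)\quad\mbox{for all distinct }i,j\in C .
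\end{equation}
It is {\em balanced} if the ratios $\sd(i|S)/\sd(i|S\cup C-i)$, $i\in C$, are all comparable. A pair is always balanced. If $C$ is tight over $S$, then $C\setminus J$ is tight over $S\cup J$ whenever $J\subset C$ and $|C\setminus J|\ge2$.

The ratio of the two sides of (\ref{eq:tight}) is also the sine of the angle between the $i$th and $j$th vectors of the basis dual to $x_{S\cup C}$. By the triangle inequality, it suffices to check (\ref{eq:tight}) for one $i$ and all $j$. This gives the following fact.
\begin{itemize}
\item[(M)] If $F$ is a minimal subset of $E$ with $\sd(i|S\cup F)\asymp\sd(i|S\cup E)$, then either $F$ is empty or $F+i$ is tight over $S$.
\end{itemize}

Since $I(x_i;x_J|x_S)=\log(\sd(i|S)/\sd(i|S\cup J))$, the statement $\omega(K)=O(T)$ is equivalent to the following two conditions.
\begin{itemize}
\item[(H1)] Every tight group, over any $S$, is balanced.
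\item[(H2)] There are no disjoint $S$ and $Q$, with $|Q|=4$, such that
\[
\max_{a,b,c}\ \frac{\sd(a|S+b+c)}{\sd(a|S)}\ \ll\ \min_{a,b}\ \theta^S_{ab},
\]
where $a,b,c$ are distinct members of $Q$.
\end{itemize}

\begin{lemma}\label{lem:angles}
Let $C$ be tight over $S$ with $|C|\ge3$, and suppose that $C-l$ is balanced over $S+l$ for each $l\in C$. Scale the sources so that $\sd(i|S\cup C-i)=1$ for $i\in C$, and put $\sd_i=\sd(i|S)$. Then there is a $\nu$ such that
\[
\theta^S_{ij}\asymp\frac{\nu}{\sd_i\,\sd_j}\quad\mbox{for all distinct }i,j\in C .
\]
In particular, if $C$ is also balanced over $S$, then all these angles are comparable.
\end{lemma}
\prf The quantity $\sd_l\,\sd(i|S+l)=\sd_i\,\sd_l\,\theta^S_{il}$ is symmetric in $i$ and $l$. By hypothesis, for fixed $l$ it is comparable for all $i$.\eop

\begin{lemma}\label{lem:uniform}
Assume (H1) and (H2), and let $C$ be tight over $S$ with $|C|\ge3$. Then there is a $\theta$ such that $\sd(i|S\cup J)\asymp\theta\,\sd(i|S)$ for all $i\in C$ and all $J\subset C-i$ with $1\le|J|\le|C|-2$.
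\end{lemma}
\prf Scale as in Lemma~\ref{lem:angles}. For $|J|\le|C|-2$, condition (H1) shows that the numbers $\sd(i|S\cup J)$, $i\in C\setminus J$, are comparable to a single number $f(J)$. The identity
\[
\sd(i|S\cup J)\,\sd(j|S\cup J+i)=\sd(j|S\cup J)\,\sd(i|S\cup J+j)
\]
gives $f(J+i)\asymp f(J+j)$ for $|J|\le|C|-3$. So $f(J)\asymp f_{|J|}$ for some numbers $f_t$. For $1\le t\le|C|-3$, apply (H2) to $S\cup J$ with $|J|=t-1$ and to four further members of $C$. It gives $f_{t+1}\asymp f_t$. Take $\theta=f_1/f_0$.\eop

\section{Proof of Proposition~\ref{prop:schemes}}\label{app:schemes}

Here $T=1+g(K)$, and we must prove (H1) and (H2).

\subsection{Two Tools}

The first tool bounds the performance of separation. Fix a target $k$ and disjoint sets $S$ and $H$ that do not contain it. For a Gaussian test channel $u$, put
\[
I(u)=I(x_H;u_H|x_S),\qquad\varepsilon(u)=\Var(x_k|u_H,x_S)^{1/2}.
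\]

\begin{lemma}\label{lem:gauss}
Let $\kappa\ge0$, and suppose that $I(u)+\kappa\log\varepsilon(u)\ge b$ for all $u$. If $(R,1)\in\RD^*_k$ and $R_i=0$ for $i\notin S\cup H+k$, then
\[
b\le R(H)+(\kappa+1)\bigl(R_k+Ng(K)\bigr).
\]
\end{lemma}
\prf Let $E=(S\cup H)^c$. A pair $(R',d)$ that satisfies (\ref{eq:BT}) obeys
\begin{align*}
R'(H)+R'(E)&\ge I(x;u_H|u_S)\ge I(u),\\
R'(E)&\ge I(x;u_E|u_H,x_S)\ge\log\bigl(\varepsilon(u)/\sqrt d\bigr).
\end{align*}
Hence $R'(H)+(\kappa+1)R'(E)+\frac\kappa2\log d\ge b$. The left side is concave in $(R',d)$, so the inequality holds on all of $\RD^{\rm sep}_k$. Apply it to $(R+g\one,1)$ and let $g$ decrease to $g(K)$.\eop

The second tool is the Berger-Tung theorem with successive decoding \cite{Berger,EK}. Suppose the encoders produce a sequence of integer-valued descriptions of finite entropy, each from the encoder's own source and fresh private randomness. Then it suffices to pay, for each description, its mutual information with that source given the earlier descriptions. Our descriptions are built from floor functions and finitely valued noises. Clipping the sources to a large interval reduces them to the finite-alphabet case, with vanishing effect on rates and distortion.

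In both schemes below, the encoders in $S$ go first and send very fine quantizations of their sources. Their rates do not appear in Lemma~\ref{lem:gauss}. The decoder then knows each of the finitely many linear functions of $x_S$ that we use with rms error at most one. We suppress this conditioning in the entropies below. The last description is always $\lfloor x_k\rfloor$, which gives distortion at most one.

The Gaussian bound on entropy gives the following estimate, which we use repeatedly.
\begin{itemize}
\item[(E)] If an integer-valued $Z$ can be predicted from $\Omega$ with rms error at most $\sigma$, then $H(Z|\Omega)\le\log(1+\sigma)+2$.
\end{itemize}

\subsection{Proof of (H1)}

Suppose that $C$ is tight over $S$ but not balanced. Take $|C|$ as small as possible, over all $S$. Then $|C|\ge3$ and Lemma~\ref{lem:angles} applies; scale as in that lemma.

\paragraph{The shape of the group.}
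The triangle inequality for the angles gives $\sd_l\lesssim\sd_i+\sd_j$ for distinct $i,j,l$. So all the $\sd_i$ are comparable to one number $A$, except for a single index $k$ with $P:=\sd_k\ll A$. Let $H=C-k$ and $m=|H|$. For distinct $i,j\in H$ we have
\begin{equation}\label{eq:unequal}
\theta^S_{ij}\ll\theta^S_{ik},\qquad\sd(k|S+i)\asymp\nu/A .
\end{equation}

We claim that $\sd(k|S\cup J)\asymp\nu/A$ for every nonempty $J\subsetneq H$. Otherwise take a minimal $J$ for which this fails. Then $|J|\ge2$, and $J+k$ is tight over $S$ and smaller than $C$. By minimality of $|C|$ and Lemma~\ref{lem:angles}, all its angles are comparable. This contradicts (\ref{eq:unequal}).

Since pairs are balanced, $\sd(i|S\cup H-i)\asymp\sd(k|S\cup H-i)\asymp\nu/A$ for $i\in H$, and $\nu/A\gg1$ by tightness. In the regression of $x_k$ on $x_{S\cup H}$, the coefficient $a_i$ of $x_i$ satisfies
\[
a_i^2\,\sd(i|S\cup H-i)^2=\sd(k|S\cup H-i)^2-1,
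\]
so $a_i\asymp1$. Absorb these coefficients into the helpers. Then
\[
x_k=\sum_{i\in H}x_i+(\mbox{a linear function of }x_S)+\xi,
\]
where $\xi$ has variance one and is independent of $x_{S\cup H}$. Fix $i_1\in H$, and from now on put
\[
A=\sd(i_1|S),\qquad f=\min_{i\in H}\sd(i|S\cup H-i),\qquad s=\log f,\qquad v=\log(A/P).
\]
We have shown that $s/T\to\infty$, that $v/T\to\infty$, and that $\sd(k|S+i_1)\asymp f\lesssim P$.

\paragraph{Separation.}
Write $\varepsilon=\varepsilon(u)$. Then $\varepsilon\ge1$. Revealing $x_{H-i}$ shows that $\varepsilon^2\ge(f^{-2}+q_i)^{-1}$ for each $i\in H$. If $\varepsilon\le f/2$, it follows that $q_i\ge3/(4\varepsilon^2)$, and so
\[
I(u)\ge\log\frac{\vol(S\cup H)}{\vol(S)}+\frac12\sum_{i\in H}\log q_i\ge\log A+(m-1)s-m\log\varepsilon-m .
\]
If $\varepsilon>f/2$, we use $I(u)\ge\log(P/\varepsilon)$ instead. In both cases the hypothesis of Lemma~\ref{lem:gauss} holds with
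\[
\kappa=m+v/s,\qquad b=\log P+(m-1)s+v-\kappa .
\]

\paragraph{A better code.}
Let $c$ be the coefficient of $x_{i_1}$ in the regression of $x_k$ on $x_{S+i_1}$. Encoder $i_1$ sends $\lfloor cx_{i_1}/f\rfloor$. Since $|c|A\le P$, this costs at most $\log P-s+O(T)$ by (E). The decoder can now predict $x_k$ with rms error $\tO(f)$.

Next each $i\in H$ sends $\lfloor x_i\rfloor$ modulo $\lceil f\rceil$, at a cost of at most $s+1$. The integer $Z=\sum_{i\in H}\lfloor x_i\rfloor$ is then known modulo $\lceil f\rceil$ and is predictable with rms error $\tO(f)$. Applying (E) to its quotient by $\lceil f\rceil$ shows that its remaining entropy is $O(T)$. Given $Z$, the entropy of $\lfloor x_k\rfloor$ is $O(1)$. Therefore
\[
R(H)\le\log P+(m-1)s+O(T),\qquad R_k=O(T).
\]
Lemma~\ref{lem:gauss} now gives $v=O(\kappa T)=O(T)+v\,O(T/s)$. Since $s/T\to\infty$, this forces $v=O(T)$, a contradiction.

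\subsection{A Choice of Digits}

\begin{lemma}\label{lem:digits}
For every $\mu\ge1$ there are an integer $F$ with $2\le F\le2\mu$, independent random digits $b_1,b_2,b_3\in\{0,\ldots,F-1\}$, and a function $\chi$ of ${\bf b}=(b_1,b_2,b_3)$ with the following properties. Put $p=b_1-b_3$, $p'=b_2-b_3$ and $B=\lceil4(1+\mu)F\rceil+1$.
\begin{itemize}
\item[(a)] Among triples with the same $\chi$, distinct pairs $(p,p')$ give values of $p+\mu p'$ that differ by at least one.
\item[(b)] $H({\bf b}|p,p')-3H(\chi)\ge(\log B)/2000$.
\end{itemize}
\end{lemma}
\prf Suppose $\mu\ge32$. Take $F=\lfloor\mu/2\rfloor$, uniform digits and constant $\chi$. Two values of $p$ differ by at most $\mu-2$, which gives (a). Since $F\ge16$, we have $B\le F^3$ and
\[
H({\bf b}|p,p')\ge3\log F-2\log(2F)\ge\tfrac12\log F .
\]

Suppose $\mu<32$. Take $F=2$, so that $B\le265$. Let $\Pr(b_1=1)=\Pr(b_2=0)=0.01$, and let $b_3$ be uniform. Put $\chi=b_3$ if $(b_1,b_2)=(1,0)$, and $\chi=*$ otherwise. If $\chi\ne*$, then $\chi$ determines ${\bf b}$. If $\chi=*$, the five possible pairs $(p,p')$ give the values
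\[
-1-\mu,\quad-1,\quad0,\quad\mu,\quad1+\mu ,
\]
which proves (a). The only triples that share a pair $(p,p')$ are $(0,0,0)$ and $(1,1,1)$, and each has probability $0.00495$. Hence $H({\bf b}|p,p')=0.0099\log2>0.0068$. Also $H(\chi)<0.0011$ and $(\log265)/2000<0.0028$.\eop

\subsection{Proof of (H2)}

Suppose that (H2) fails for $S$ and $Q=\{1,2,3,k\}$, and let $H=\{1,2,3\}$. Every triple in $Q$ is tight over $S$. By (H1) and Lemma~\ref{lem:angles}, all six angles are comparable. Let $\theta$ be the least of them, and let $\theta e^{-s}$ be the maximum on the left in (H2). Then $s/T\to\infty$.

\paragraph{The shape of the group.}
In this paragraph we project out $x_S$. Scale the four sources so that $\sd(a|S)=e^s/\theta$. Then $\sd(a|S+b)\asymp e^s$ and $\sd(a|S+b+c)\le1$. If a combination of three of them is $\tO(1)$ and one coefficient is comparable to one, then so are the other two. This is seen by projecting out one source at a time.

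After rescaling $x_1$ and $x_2$ by factors comparable to one, we therefore have $x_1+x_2+x_3=\tO(1)$. Also $x_k=\sum_{i\in H}\beta_ix_i+\tO(1)$ for some $\beta_i\lesssim1$. We may shift all three $\beta_i$ so as to make any one of them zero, and it follows that their differences are comparable to one. Relabel $H$ so that $\beta_3$ lies between the other two, shift so that $\beta_3=0$, and arrange that $|\beta_1|\ge|\beta_2|$. After rescaling $x_k$, and then all four sources by a common factor, we obtain
\begin{equation}\label{eq:plane}
\Var(x_1+x_2+x_3|x_S)\le1,\qquad\Var(x_k-\mu x_1+x_2|x_S)\le1,
\end{equation}
with $1\le\mu\lesssim1$. All the rescalings were by factors comparable to one. So with $P=\sd(k|S)$, we still have $\sd(a|S)\asymp P\asymp e^s/\theta$ and $\sd(a|S+b)\asymp e^s$.

\paragraph{Separation.}
Put $\bar q=\max_{i\in H}q_i\,\sd(i|S)^2$. Observing $u_H$ reduces the variance of any linear function of $x$, given $x_S$, by a factor of at most $1+\sum_{i\in H}q_i\,\sd(i|S)^2$. Hence
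\[
I(x_k;u_H|x_S)=\log(P/\varepsilon(u))\le\tfrac12\log(1+3\bar q).
\]
Considering only the helper that attains $\bar q$,
\[
I(x_H;u_H|x_S,x_k)\ge\tfrac12\log(1+\bar q\theta^2)\ge\log(P/\varepsilon(u))+\log\theta-1 .
\]
The two informations add up to $I(u)$. So Lemma~\ref{lem:gauss} applies with
\[
\kappa=2,\qquad b=2\log P+\log\theta-1=\log P+s-O(T).
\]

\paragraph{A better code.}
Take $F$ and $B$ from Lemma~\ref{lem:digits}. Then $\log B=O(T)$. Let $D=\lfloor s/\log B\rfloor$, and let ${\bf b}_0,\ldots,{\bf b}_{D-1}$ be independent copies of ${\bf b}$, with associated $p_t,p'_t,\chi_t$. The three helpers generate the independent noises
\[
a_1=\sum_tB^tb_{t,1},\qquad a_2=\mu\sum_tB^tb_{t,2},\qquad a_3=-(1+\mu)\sum_tB^tb_{t,3},
\]
and describe $U_i=\lfloor x_i+a_i\rfloor$, in the order $1,2,3$. We have $|a_i|\le B^D\le e^s$ and
\[
\Sigma:=a_1+a_2+a_3=\sum_tB^t(p_t+\mu p'_t),\qquad\mu a_1-a_2=\mu\sum_tB^t(p_t-p'_t).
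\]

Distinct values of $a_i$ differ by at least one, so $H(U_i|x_i)=H(a_i)$. Also $\sum_iH(a_i)=DH({\bf b})$. By (E) and (\ref{eq:plane}),
\begin{align*}
H(U_1)&\le\log P+O(T),\\
H(U_2|U_1)&\le s+O(T),\\
H(U_3|U_1,U_2)&\le H(\Sigma)+O(1)\le DH(p,p')+O(1).
\end{align*}
Therefore
\[
R(H)\le\log P+s-DH({\bf b}|p,p')+O(T).
\]

It remains to bound $R_k=H(\lfloor x_k\rfloor|U_1,U_2,U_3)$. Revealing all the $\chi_t$ costs $DH(\chi)$. Given them, two different strings $(p_t,p'_t)_t$ give values of $\Sigma$ that differ by at least $1/2$. Indeed, by Lemma~\ref{lem:digits}(a) the highest differing position $t$ contributes at least $B^t$, while the lower positions contribute at most
\[
2(1+\mu)F\,\frac{B^t}{B-1}\le\frac{B^t}2 .
\]
So $\lfloor2\Sigma\rfloor$ determines the string, and hence determines $\mu a_1-a_2$. By (\ref{eq:plane}) and (E), the entropy of $\lfloor2\Sigma\rfloor$ given $U_1+U_2+U_3$ is $O(1)$. Finally, $x_k$ is predictable from $\mu U_1-U_2-(\mu a_1-a_2)$ with rms error $\mu+O(1)$. Therefore
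\[
R_k\le DH(\chi)+O(T).
\]

Lemma~\ref{lem:gauss} now gives $D\bigl(H({\bf b}|p,p')-3H(\chi)\bigr)\le O(T)$. By Lemma~\ref{lem:digits}(b), the left side is at least $(s-\log B)/2000$. Thus $s=O(T)$, a contradiction.\eop

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

Here $T=1+\omega(K)$, so (H1) and (H2) hold, and we must show that $\delta(K)=O(T)$. We use standard matroid terminology \cite{Oxley} and two theorems of Tutte \cite{Tutte}; see also \cite[Chapter~6]{Oxley}.
\begin{itemize}
\item A matroid is binary if and only if it has no minor $U_{2,4}$, the rank-two matroid on four elements in which every pair is a basis.
\item A binary matroid that is representable over a field of characteristic other than two is regular. It then has, for each basis, a totally unimodular representation $[\,I\ A\,]$ in which that basis indexes the columns of $I$.
\end{itemize}

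\subsection{The Inductive Claim}

A random choice shows that there is a unit vector $\bar x$ whose correlation with every $x_i$ is bounded away from zero by a constant depending on $N$. After rescaling the sources, we may write
\begin{equation}\label{eq:affine}
x_i=\bar x+z_i,\qquad z_i\perp\bar x,\qquad|z_i|\lesssim1 .
\end{equation}

\begin{claim}\label{claim:main}
Let $x_i$, $i\in V$, be linearly independent vectors satisfying (\ref{eq:affine}), (H1) and (H2). Put $\eta=\max_{i,j}|z_i-z_j|$ and fix $i_0\in V$. Then there is an $O(T)$-unimodular tree with leaves $V$, depth at most $2(|V|-1)$ and root scale $\eta$, whose covariance $\Theta_V$ satisfies
\begin{equation}\label{eq:claim}
a^{\sf T}\Theta_Va\asymp\eta^2\Bigl(\sum_ia_i\Bigr)^2+\Bigl|\sum_ia_i(z_i-z_{i_0})\Bigr|^2,\qquad a\in\real^V .
\end{equation}
\end{claim}

The choice of $i_0$ changes the right side by at most a bounded factor. Together with (\ref{eq:affine}), the claim gives
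\begin{equation}\label{eq:top}
K_V\asymp\one\one^{\sf T}+\Theta_V .
\end{equation}
Placing a new root of scale $\max(1,\eta)$ above the tree then proves the proposition.

We prove the claim by induction on $|V|$. For $|V|=1$, the tree is a single leaf and $\Theta_V=0$. Let $|V|\ge2$.

For nonempty $S$, the number $\sd(i|S)$ is comparable to the distance from $z_i$ to the affine hull of $z_S$. In one direction this is immediate. In the other, take a combination attaining $\sd(i|S)$, note that its coefficients sum to at most $\sd(i|S)$ in magnitude, and subtract that sum from the coefficient of one member of $S$.

It follows that replacing $z_i$ by $(z_i-z_{i_0})/\eta$ multiplies every $\sd(i|S)$, $S\ne\emptyset$, by a factor comparable to $1/\eta$, while $\sd(i|\emptyset)\asymp1$ both before and after. This preserves (H1), which only concerns groups of size at least three, and it preserves (H2). We may therefore assume that $\eta=1$ and $z_{i_0}=0$. The claim then reads $\Theta_V\asymp K_V$.

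We will use the fact that two positive definite forms are comparable if one is $\lesssim$ the other and their determinants are comparable.

\subsection{The Matroid at the Coarsest Scale}

The sequences $a\lesssim1$ form a ring, and those with $a\ll1$ form a maximal ideal in it. The quotient is a field of characteristic zero. Reducing the coordinates of the $x_i$ modulo this ideal gives a matroid $\M$ on $V$ that is represented over this field. By the Cauchy-Binet formula, a set $J$ is independent in $\M$ exactly when $\vol(J)\asymp1$.

The matroid has no loops, and its rank is at least two because $\eta=1$. We call its parallel classes {\em clusters}. Thus $i$ and $j$ are in the same cluster exactly when $|z_i-z_j|\ll1$. A circuit $C$ with at least three elements is called {\em long}. Its {\em accuracy} is $\varepsilon(C)=\vol(C)$, and $\varepsilon(C)\asymp\sd(i|C-i)\ll1$ for each $i\in C$.

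A minor $U_{2,4}$ can be obtained by contracting an independent set, and it would then violate (H2). By Tutte's theorems, $\M$ is regular.

\begin{lemma}\label{lem:coarse}
\ \begin{itemize}
\item[(a)] A group that is tight over $\emptyset$ either lies in one cluster or is a long circuit.
\item[(b)] For $i\notin S$, we have $\sd(i|S)\ll1$ if and only if $S$ spans $i$ in $\M$.
\item[(c)] If $i\notin S$ and $S$ meets the cluster $E$ of $i$, then $\sd(i|S)\asymp\sd(i|S\cap E)$.
\end{itemize}
\end{lemma}
\prf (a) A tight pair is parallel. For a larger group, take $\theta$ from Lemma~\ref{lem:uniform}. If $\theta\ll1$, the group lies in a cluster. If $\theta\asymp1$, its proper subsets are independent and the group itself is not.

(b) If $S$ spans $i$, then so does an independent $J\subset S$, and $\sd(i|J)=\vol(J+i)/\vol(J)\ll1$. The converse follows from (M) and (a).

(c) Fix $i'\in S\cap E$, and suppose that $\varepsilon:=\sd(i|S)\ll\sd(i|S\cap E)$. Say that a set $F\subset S$ {\em suffices} if $\sd(i|F)\asymp\varepsilon$. No subset of $E$ suffices. Let $F$ be a minimal sufficing set. By (M) and (a), $C=F+i$ is a long circuit, so $F$ does not meet $E$.

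Suppose that $F'+i'$ suffices for some $F'\subsetneq F$. A minimal sufficing subset of $F'+i'$ must contain $i'$ and also a member of $F'$. Together with $i$, it is a tight group that contains a parallel pair but does not lie in a cluster. This contradicts (a).

Hence, by (M), $C$ is tight over $\{i'\}$. For $j\in F$ we have $\sd(j|i')\asymp1$, and so
\[
\frac{\sd(j|i')}{\sd(j|C+i'-j)}\gtrsim\frac1\varepsilon\gg\frac{\sd(i|i')}{\sd(i|C+i'-i)} .
\]
This contradicts (H1).\eop

\subsection{The Disconnected Case}

Suppose that $\M$ has components $V_w$, $w\in W$, with $|W|\ge2$. By (M) and Lemma~\ref{lem:coarse}(a), we have $\sd(i|S)\asymp\sd(i|S\cap V_w)$ for $i\in V_w$. Hence $\det K_V\asymp\prod_w\det K_{V_w}$. Since $K_V\preceq N\bigoplus_wK_{V_w}$, it follows that $K_V\asymp\bigoplus_wK_{V_w}$.

Take a root with scale one, children $W$ and subspace $\real^W$. Give each child $w$ scale one and a single child, namely the root of the tree for $V_w$ supplied by induction. The covariance of this tree is $\bigoplus_w(2\cdot\one\one^{\sf T}+\Theta_{V_w})$. By (\ref{eq:top}), it is comparable to $K_V$.

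\subsection{The Connected Case: A Common Accuracy}

From now on $\M$ is connected. Choose a set $W$ of representatives, one from each cluster, and let $V_w$ be the cluster of $w$. The restriction of $\M$ to $W$ is connected, and all its circuits are long. By (M) and Lemma~\ref{lem:coarse}(a), if $F\subset W-i$ spans $i\in W$, then
\begin{equation}\label{eq:mincirc}
\sd(i|F)\asymp\min\{\varepsilon(C):\ C\mbox{ is a circuit with }i\in C\subset F+i\}.
\end{equation}

\begin{lemma}\label{lem:common}
The accuracies of all circuits in $W$ are comparable to a single number $\tau$. Moreover, each cluster has diameter $\eta_w\lesssim\tau$.
\end{lemma}
\prf First let $E\subset W$ be the union of two distinct intersecting circuits, and suppose that $E$ has rank $|E|-2$. No element of $E$ is a coloop of $E$, so for each $p\in E$ the set $E-p$ contains exactly one circuit. We show that all circuits in $E$ have comparable accuracies.

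Let $C$ be a circuit in $E$ for which $\varepsilon=\varepsilon(C)$ is least. Let $C'$ be any other circuit in $E$, and choose $p\in C\setminus C'$. By (\ref{eq:mincirc}), $\vol(E-p)\asymp\varepsilon(C')$ and $\sd(p|E-p)\asymp\varepsilon$. So $\varepsilon(C')$ is comparable to $\varepsilon':=\vol(E)/\varepsilon$, whatever the choice of $C'$. Suppose that $\varepsilon\ll\varepsilon'$.

The set $S=E\setminus C$ is nonempty. It is independent, since otherwise $E$ would be the direct sum of two circuits and would contain no others. For distinct $i,j\in C$, equation (\ref{eq:mincirc}) and Lemma~\ref{lem:coarse}(b) give
\[
\sd(i|E-i)\asymp\varepsilon,\qquad\sd(i|E-i-j)\gtrsim\varepsilon' .
\]
So $C$ is tight over $S$. In the contraction $\M/S$, the set $C$ has rank $|C|-2\ge1$. Thus $\sd(i|S)\asymp1$ for some $i\in C$, and by (H1) the same holds for all $i\in C$.

Take $\theta$ from Lemma~\ref{lem:uniform}. If $\theta\asymp1$, then $C$ would have rank $|C|-1$ in $\M/S$, by Lemma~\ref{lem:coarse}(b). So $\theta\ll1$. Then $C$ has rank one in $\M/S$, and $|C|=3$.

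Now take $p\in S$ and work in $\M/(S-p)$. There $C$ is still a circuit, because it is the only circuit in $E-p$, and it spans $p$. The element $p$ is not a loop, because $S$ is independent. It is not parallel to a member of $C$, because $C$ has no loops in $\M/S$. So $C+p$ is a minor $U_{2,4}$, which is impossible. Hence $\varepsilon'\asymp\varepsilon$.

Next fix a basis of $W$. The union of two intersecting fundamental circuits is a set $E$ as above. By connectivity, any two fundamental circuits are linked by a chain of intersecting ones, so they all have comparable accuracies. Two bases that differ by one exchange share a fundamental circuit. Any two bases are linked by exchanges, and every circuit is fundamental for some basis. This proves the first statement.

Finally, each $w\in W$ lies on a circuit $C\subset W$. For $i\in V_w-w$, Lemma~\ref{lem:coarse}(c) gives
\[
|z_w-z_i|\asymp\sd(w|i)\asymp\sd(w|C-w+i)\lesssim\tau .
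\]
\eop

\subsection{The Connected Case: Rounding to a Regular Subspace}

Fix a basis $B$ of $W$. For $p\in W\setminus B$, let $C_p$ be its fundamental circuit. Regressing $x_p$ on $x_{C_p-p}$ gives
\begin{equation}\label{eq:relations}
x_p=\sum_{b\in B}\alpha_{bp}x_b+\tO(\tau),
\end{equation}
with $\alpha_{bp}=0$ for $b\notin C_p$. For $b\in C_p$, projecting out $x_{C_p-p-b}$ shows that $\alpha_{bp}\asymp1$.

Let $[\,I\ A\,]$ be a totally unimodular representation of $\M$ on $W$ with respect to $B$. Then $A$ and $\alpha$ have the same support, which we view as a connected bipartite graph $\mathcal G$ on $W$. Choose multipliers $\gamma_w\asymp1$ such that $\alpha'_{bp}:=\alpha_{bp}\gamma_b/\gamma_p$ equals $A_{bp}$ on a spanning tree of $\mathcal G$. We show that
\begin{equation}\label{eq:round}
\alpha'=A+\tO(\tau).
\end{equation}
The argument is a quantitative form of the classical proof that a regular matroid has an essentially unique signing \cite[Chapter~6]{Oxley}.

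Suppose that (\ref{eq:round}) is known on a connected spanning subgraph $\mathcal G'$. Among the remaining edges, take one whose ends are closest in $\mathcal G'$. Together with a shortest path in $\mathcal G'$ between its ends, it forms a cycle that has no chord in $\mathcal G$. Let $B_0\subset B$ and $P_0\subset W\setminus B$ be the vertices of this cycle.

The determinant of the $B_0\times P_0$ submatrix of $A$ has exactly two nonzero terms, each equal to $\pm1$. By total unimodularity they cancel. So $J=(B\setminus B_0)\cup P_0$ is dependent, and Lemma~\ref{lem:common} gives $\vol(J)\lesssim\tau$. On the other hand, (\ref{eq:relations}) gives
\[
\vol(J)=|\det\alpha_{B_0P_0}|\,\vol(B)+\tO(\tau).
\]
Hence $\det\alpha'_{B_0P_0}=\tO(\tau)$. All but one of the entries on the cycle satisfy (\ref{eq:round}), and therefore the last one does too. Repeating this step proves (\ref{eq:round}).

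It follows that (\ref{eq:relations}) remains true if we redefine $\alpha_{bp}$ to be $A_{bp}\gamma_p/\gamma_b$. Taking its inner product with $\bar x$ gives $\sum_b\alpha_{bp}=1+\tO(\tau)$. Divide each $\gamma_p$ by this sum. Then (\ref{eq:relations}) still holds, and $\sum_b\alpha_{bp}=1$ exactly. The subspace
\[
L=\Bigl\{\xi\in\real^W:\ \xi_p=\sum_b\alpha_{bp}\xi_b\mbox{ for all }p\in W\setminus B\Bigr\}
\]
contains $\one$, and it is the row space of $[\,I\ A\,]\,\mathrm{diag}(\gamma)$. Changing the signs of columns preserves total unimodularity, so $L$ is $O(T)$-regular.

\subsection{Putting Them Together}

Take a root with scale one, children $W$ and subspace $L$. Give every child the scale $\max(\tau,\max_w\eta_w)$, which is comparable to $\tau$ and less than one. Give the child $w$ a single child, namely the root of the tree for $V_w$ supplied by induction. Let $\Theta_V$ be the covariance of the resulting tree.

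For $a\in\real^V$, put $\hat a_w=\sum_{i\in V_w}a_i$. By (\ref{eq:claim}) for the clusters, $a^{\sf T}\Theta_Va$ is comparable to
\[
\Psi(a)=|\Pi_L\hat a|^2+\tau^2|\hat a|^2+\sum_{w\in W}\Bigl|\sum_{i\in V_w}a_i(x_i-x_w)\Bigr|^2 .
\]
By (\ref{eq:relations}),
\[
\sum_{i\in V}a_ix_i=\sum_{b\in B}\Bigl(\hat a_b+\sum_p\alpha_{bp}\hat a_p\Bigr)x_b+\tO(\tau|\hat a|)+\sum_{w\in W}\sum_{i\in V_w}a_i(x_i-x_w).
\]
Each coefficient in the first sum is the inner product of $\hat a$ with a vector of $L$ of length $\tO(1)$. Therefore $K_V\lesssim\Psi$.

It remains to compare determinants. The change of coordinates from $a$ to $(\hat a,(a_i)_{i\notin W})$ has determinant $\pm1$ and makes $\Psi$ block diagonal. The first block has determinant comparable to $\tau^{2(|W|-|B|)}$. The block of the cluster $V_w$ is the Gram matrix of the differences $z_i-z_w$. Its determinant is a product of squared distances to affine hulls, and so it is comparable to $\vol(V_w)^2$.

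To compute $\vol(V)$, add the elements of $B$ first, then those of $W\setminus B$, and then the rest. Equation (\ref{eq:mincirc}), Lemma~\ref{lem:common} and Lemma~\ref{lem:coarse}(c) give
\[
\vol(V)\asymp\tau^{|W|-|B|}\prod_{w\in W}\vol(V_w).
\]
So $\det K_V\asymp\det\Psi$, and hence $K_V\asymp\Theta_V$. In both the connected and the disconnected case, the tree has depth at most $2+2(|V|-2)$. This proves Claim~\ref{claim:main} and the proposition.\eop

\begin{thebibliography}{99}

\bibitem{AH} R.~Ahlswede and T.~S.~Han, ``On Source Coding with Side Information via a Multiple-Access Channel and Related Problems in Multi-User Information Theory,'' {\em IEEE Transactions on Information Theory}, Vol.~29(3), 1983.

\bibitem{Berger} T.~Berger, ``Multiterminal Source Coding,'' in {\em The Information Theory Approach to Communications}, CISM Courses and Lectures, Vol.~229, Springer-Verlag, 1978.

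\bibitem{DW} A.~Dress and W.~Wenzel, ``Valuated Matroids,'' {\em Advances in Mathematics}, Vol.~93, 1992.

\bibitem{EK} A.~El~Gamal and Y.-H.~Kim, {\em Network Information Theory}, Cambridge University Press, 2011, Chapters~11 and~12.

\bibitem{KM} J.~K\"orner and K.~Marton, ``How to Encode the Modulo-Two Sum of Binary Sources,'' {\em IEEE Transactions on Information Theory}, Vol.~25(2), 1979.

\bibitem{KP} D.~Krithivasan and S.~S.~Pradhan, ``Lattices for Distributed Source Coding: Jointly Gaussian Sources and Reconstruction of a Linear Function,'' {\em IEEE Transactions on Information Theory}, Vol.~55(12), 2009.

\bibitem{MT09} M.~A.~Maddah-Ali and D.~Tse, ``Approximating the Rate-Distortion Region of the Distributed Source Coding for Three Jointly Gaussian Tree-Structured Sources,'' {\em IEEE International Symposium on Information Theory}, 2009.

\bibitem{MT10} M.~A.~Maddah-Ali and D.~Tse, ``Interference Neutralization in Distributed Lossy Source Coding,'' {\em IEEE International Symposium on Information Theory}, 2010.

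\bibitem{Minty} G.~J.~Minty, ``On the Axiomatic Foundations of the Theories of Directed Linear Graphs, Electrical Networks and Network-Programming,'' {\em Journal of Mathematics and Mechanics}, Vol.~15, 1966.

\bibitem{Oohama05} Y.~Oohama, ``Rate-Distortion Theory for Gaussian Multiterminal Source Coding Systems with Several Side Informations at the Decoder,'' {\em IEEE Transactions on Information Theory}, Vol.~51(7), 2005.

\bibitem{Oohama09} Y.~Oohama, ``Many-Help-One Problem for Gaussian Sources with a Tree Structure on their Correlation,'' \texttt{arXiv:0901.1988}.

\bibitem{Oxley} J.~Oxley, {\em Matroid Theory}, 2nd edition, Oxford University Press, 2011.

\bibitem{PTR} V.~Prabhakaran, D.~Tse and K.~Ramchandran, ``Rate Region of the Quadratic Gaussian CEO Problem,'' {\em IEEE International Symposium on Information Theory}, 2004.

\bibitem{TVW} S.~Tavildar, P.~Viswanath and A.~B.~Wagner, ``The Gaussian Many-Help-One Distributed Source Coding Problem,'' {\em IEEE Transactions on Information Theory}, Vol.~56(1), 2010; \texttt{arXiv:0805.1857}.

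\bibitem{TW} Y.~Tsujino and S.~Watanabe, ``The Condition for Structured Coding to Improve Random Coding in the Binary Modulo-sum Problem,'' \texttt{arXiv:2606.25570}.

\bibitem{Tutte} W.~T.~Tutte, ``A Homotopy Theorem for Matroids, I, II,'' {\em Transactions of the American Mathematical Society}, Vol.~88, 1958.

\bibitem{Wagner} A.~B.~Wagner, ``On Distributed Compression of Linear Functions,'' {\em IEEE Transactions on Information Theory}, Vol.~57(1), 2011.

\bibitem{WSV} Y.~Wu, S.~Shamai and S.~Verd\'u, ``Information Dimension and the Degrees of Freedom of the Interference Channel,'' {\em IEEE Transactions on Information Theory}, Vol.~61(1), 2015.

\end{thebibliography}
\end{document}
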